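\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bnu}{{\boldsymbol{\nu}}}
\newcommand{\blam}{{\boldsymbol{\lambda}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\alg}{AdaP-TT$^\star$}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Sample Complexity Bounds for\\ Differentially Private Best-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Best-Arm Identification (BAI) is often run on personal data, and protecting these data costs samples. Azize, Jourdan, Al Marjani and Basu measured this cost under $\epsilon$-global Differential Privacy (DP). They proved a lower bound on the expected sample complexity, and an upper bound for the algorithm \alg{} that matches it up to a constant when privacy is high. We give a short, self-contained proof of both bounds, with the same algorithm, thresholds and constants. The lower bound comes from an inequality about a single reward, and needs no coupling. For the upper bound, we find one round in which the leader and the challenger are both well sampled, and the choice of the challenger in that round shows that every arm is well sampled. This replaces the usual induction over sets of undersampled arms. We also need neither time-uniform concentration nor an analysis of the order in which arms change phase.
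\end{abstract}

\noindent\textbf{Keywords:} differential privacy, best arm identification, fixed confidence, Top Two algorithm, change of measure

\section{Introduction}\label{sec:intro}

A stochastic \emph{bandit} instance is a list $\bnu=(\nu_1,\dots,\nu_K)$ of unknown distributions, called \emph{arms}. In each round, a learner pulls one arm and receives a reward drawn from it. In \emph{Best-Arm Identification (BAI)} with fixed confidence, the learner must eventually stop and name the arm of largest mean, and may fail with probability at most $\delta$. Without further constraints, the number of samples needed as $\delta\to0$ is known \citep{kcg16,gk16}. When each reward belongs to a person, the actions of the learner can reveal the rewards.

\begin{example}[Comparing support programmes]
A clinic offers one of $K$ smoking-cessation programmes to each new client, and favours those that have worked so far. If the log of offers is published, a sudden change of programme may disclose that the previous client relapsed.
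\end{example}

Under \emph{$\epsilon$-global Differential Privacy (DP)} \citep{dmns06}, the learner sees the true rewards, but the law of the published log must depend little on any one of them. Extending \citet{ajab23}, \citet{ajab26} prove a lower bound on the expected sample complexity in this model. They also prove that their algorithm \alg{} matches it, up to a constant, as $\delta\to0$ and then $\epsilon\to0$. This pair of bounds is their main result and our subject. Their results on local DP are short deductions from \citet{djw13} and \citet{jd23}, and we do not revisit them.

\alg{} is a Top Two algorithm \citep{russo16}: in each round it chooses between a \emph{leader} and a \emph{challenger}. Its published analysis follows the scheme of \citet{qkr17}, \citet{shang20} and \citet{jourdan22}, and the appendix on its sample complexity contains sixteen lemmas. Later work keeps this scheme. \citet{ja25} use it for a different private algorithm with sharper guarantees. To bound the expected stopping time of a non-private Top Two rule, \citet{nd26} either import the exploration result of \citet{jourdan22} or force exploration. The separate non-asymptotic argument of \citet{jd23} loses a factor $2$, and it relies on a confidence bonus that grows with time, which \alg{} does not have.

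\subsection{Contributions}

We reprove both bounds at full strength, without using any lemma of \citet{ajab26} or any earlier result on Top Two algorithms.

\subsubsection{Lower Bound}
Privacy makes the probability of an output nearly constant in each reward. When such a function is integrated, the log-likelihood ratio can be replaced by a bounded function whose mean is $\epsilon\,\TV$ (Lemma~\ref{lem:one}). The classical change-of-measure argument then gives the private and non-private parts of the bound together (Theorem~\ref{thm:lower}).

\subsubsection{Upper Bound}
Three observations shorten the proof of Theorem~\ref{thm:upper}.

\textit{A. One round certifies exploration.} The challenger has the smallest transportation cost, and the cost of an arm is at most a multiple of its count. So a single round with a large smallest cost bounds all counts from below (Lemma~\ref{lem:explore}).

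\textit{B. Phases need not be synchronised.} The batch behind an estimate always holds between a quarter and a half of the samples of its arm. This turns the stopping rule into a condition on the global counts, valid in every round (Lemma~\ref{lem:stop}).

\textit{C. Batch sizes are deterministic.} Chernoff bounds at fixed sample sizes therefore justify the published thresholds (Lemma~\ref{lem:correct}).

\subsection{Outline}
Section~\ref{sec:background} defines the problem and the algorithm. Section~\ref{sec:global} states the results and proves the lower bound and privacy. Appendices~\ref{app:correct} and~\ref{app:upper} bound the error probability and the sample complexity. Appendix~\ref{app:ties} shows that the algorithm also stops when suboptimal means are tied, a case that the original proof does not treat.

\section{Differential Privacy and Best-Arm Identification}\label{sec:background}

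\subsection{Background: BAI with Fixed Confidence}
There are $K\ge2$ arms, with means $\mu_a$. All instances have a unique best arm $a^\star$. The gaps $\Delta_a=\mu_{a^\star}-\mu_a$, $a\ne a^\star$, have minimum $\Delta_{\min}$ and maximum $\Delta_{\max}$. We write $\Sigma_K$ for the probability simplex.

In round $n$, a strategy either pulls an arm $a_n$ and observes $r_n\sim\nu_{a_n}$, or stops and recommends an arm $\hat a$. Let $\tau_\delta$ be the round in which it stops, and $N_{n,a}$ the number of pulls of $a$ before round $n$. The strategy is \emph{$\delta$-correct} on a class $\mathcal M$ of instances if $\bP_\bnu(\tau_\delta<\infty,\ \hat a=a^\star)\ge1-\delta$ for all $\bnu\in\mathcal M$. The set $\operatorname{Alt}(\bnu)$ consists of the instances in $\mathcal M$ whose best arm differs from that of $\bnu$.

\subsection{Background: Global DP}
The output of a strategy is $o=(a_1,\dots,a_m,\hat a)$, where $m=\tau_\delta-1$. Let $f_o(r)$ be the probability of this output when the successive rewards are fixed to be $r=(r_1,\dots,r_m)$. Then
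\begin{equation}\label{eq:law}
\bP_\bnu(o)=\int f_o(r)\,\nu_{a_1}(dr_1)\cdots\nu_{a_m}(dr_m).
\end{equation}

\begin{definition}[$\epsilon$-global DP]
A strategy is $\epsilon$-global DP if $f_o(r)\le e^\epsilon f_o(r')$ for every $o$ and all $r,r'$ that differ in one coordinate.
\end{definition}

\citet{ajab26} phrase this with tables of potential rewards that differ in one row. The two forms are equivalent, because an output $o$ involves only the entry $a_t$ of row $t$.

\subsection{The \alg{} Algorithm}\label{ssec:alg}
We recall the algorithm of \citet[Section 4.4 and Appendix C]{ajab26}, with their value $\sigma=1/2$ substituted. Its parameters are $\epsilon>0$ and $\delta,\beta\in(0,1)$.

\textit{Private mean estimator.} The rewards of arm $a$ are cut, in order of arrival, into batches of sizes $s_1=1$ and $s_j=2^{j-2}$ for $j\ge2$. If batch $j$ has average $\hat\mu_a^{(j)}$, its private estimate is
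\[
\tilde\mu_a^{(j)}=\hat\mu_a^{(j)}+\frac{Y_a^{(j)}}{\epsilon s_j},
\]
where the $Y_a^{(j)}$ are independent with density $e^{-|y|}/2$. Arm $a$ is in \emph{phase} $j$ when $2^{j-1}\le N_{n,a}<2^j$, that is, when exactly $j$ of its batches are complete. Its current estimate is then $\tilde\mu_{n,a}=\tilde\mu_a^{(j)}$, and its \emph{local count} is $\tilde N_{n,a}=s_j$. Thus
\begin{equation}\label{eq:quarter}
N_{n,a}/4\le\tilde N_{n,a}\le N_{n,a}/2\qquad\text{whenever }N_{n,a}\ge2.
\end{equation}

\textit{Sampling rule.} Let $k(s)=\log_2s+2$ and $\phi(x)=x_+\min\{x_+,\epsilon/2\}$. The bonus and the transportation cost are
\[
b(s)=\sqrt{\frac{k(s)}s}+\frac{k(s)}{\epsilon s},\qquad
W_{a,c}(\theta,w)=\frac{2\phi(\theta_a-\theta_c)}{1/w_a+1/w_c},
\]
and the cost is $0$ if $w_aw_c=0$. Each arm is first pulled once. In round $n>K$, the leader and the challenger are
\[
B_n=\argmax_a\{\tilde\mu_{n,a}+b(\tilde N_{n,a})\},\qquad
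C_n=\argmin_{a\ne B_n}W_{B_n,a}(\tilde\mu_n,N_n).
\]
Ties are broken in a fixed order or by independent coin flips. Let $L_{n,a}$ count the earlier rounds in which $a$ was the leader, and $N^a_{n,a}$ those among them in which $a$ was pulled. The leader is pulled if $N^{B_n}_{n,B_n}\le\beta(L_{n,B_n}+1)$. Otherwise the challenger is pulled.

\textit{Stopping rule.} Let $\hat a_n=\argmax_a\tilde\mu_{n,a}$. For two arms $a,c$ with local counts $u,v$, say that $a$ \emph{beats} $c$ in round $n$ if
\[
W_{a,c}(\tilde\mu_n,\tilde N_n)\ge
\begin{cases}
c_-(u,v)&\text{when }\tilde\mu_{n,a}-\tilde\mu_{n,c}<\epsilon/2,\\
c_+(u,v)&\text{otherwise.}
\end{cases}
\]
The algorithm stops and recommends $\hat a_n$ as soon as $\hat a_n$ beats every other arm. With sums running over the two terms $s=u$ and $s=v$, the thresholds are
\begin{align*}
c_-(u,v)&=q(u,v)+\sum_s\bigg(\frac{2\sqrt2\,\ell(s)}{\epsilon}\sqrt{\frac{h(s)}s}+\frac{2\ell(s)^2}{\epsilon^2s}\bigg),\\
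c_+(u,v)&=2\log\frac{\pi^2K\max\{k(u),k(v)\}}{2\delta}+\frac{\epsilon}{\sqrt2}\sum_s\sqrt{s\,h(s)}.
\end{align*}
The functions $\ell$, $h$ and $q$ all equal $\log(1/\delta)$ to first order. Their exact values are
\begin{gather*}
\ell(s)=\log\frac{\pi^2Kk(s)^2}{2\delta},\qquad
h(s)=\tfrac12\overline W_{-1}\big(2\ell(s)+4\log(4+\log s)+\tfrac12\big),\\
\ell_2(u,v)=\log\frac{\pi^4(K-1)k(u)^2k(v)^2}{12\delta},\qquad
q(u,v)=2\,\mathcal C_G\Big(\frac{\ell_2(u,v)}2\Big)+2\sum_s\log(4+\log s).
\end{gather*}
Here $\overline W_{-1}$ is the inverse of $x\mapsto x-\log x$ on $[1,\infty)$. With $\zeta$ the Riemann zeta function,
\[
\mathcal C_G(x)=\min_{1/2<\kappa<1}\frac{x+2\kappa-2\kappa\log(4\kappa)+\log\zeta(2\kappa)-\frac12\log(1-\kappa)}{\kappa}.
\]
By their definitions, $\overline W_{-1}$ and $\mathcal C_G$ are increasing and at most $(1+o(1))x$ as $x\to\infty$. Also $\overline W_{-1}(x)\ge x$.

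\section{Global Differentially Private Best-Arm Identification}\label{sec:global}

\subsection{Lower Bound on the Expected Sample Complexity}

The effect of privacy is contained in the following statement about one reward.

\begin{lemma}[Change of measure for one reward]\label{lem:one}
Let $\nu,\lambda$ be probability distributions. There is a $\nu$-integrable function $z$ with $\int z\,d\nu=\min\{\KL(\nu\|\lambda),\epsilon\TV(\nu,\lambda)\}$ such that
\[
\int f\,d\lambda\ge\int fe^{-z}\,d\nu
\]
for every bounded measurable $f\ge0$ with $\sup f\le e^\epsilon\inf f$.
\end{lemma}

\begin{proof}
Let $p,p'$ be the densities of $\nu,\lambda$ with respect to $\nu+\lambda$. If the minimum is the KL term, take $z=\log(p/p')$. Otherwise take $z=\epsilon t$, where $t=(1-p'/p)_+\in[0,1]$. Both $(p-p')_+=pt$ and $(p'-p)_+$ integrate to $\TV(\nu,\lambda)$. So $z$ has the right mean, and $\int f(p'-p)_+\ge e^{-\epsilon}\int fpt$. Since $p'=p-pt+(p'-p)_+$, convexity of the exponential gives
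\[
\int fp'\ge\int fp\,(1-t+te^{-\epsilon})\ge\int fp\,e^{-\epsilon t}.\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound of \citealp{ajab26}]\label{thm:lower}
Let $\mathcal M$ be any class of instances. If a strategy is $\epsilon$-global DP and $\delta$-correct on $\mathcal M$, then $\E_\bnu[\tau_\delta]\ge T_g^\star(\bnu;\epsilon)\log\frac1{2.4\delta}$ for every $\bnu\in\mathcal M$, where
\[
T_g^\star(\bnu;\epsilon)^{-1}=\sup_{\omega\in\Sigma_K}\ \inf_{\blam\in\operatorname{Alt}(\bnu)}\min\Big\{\sum_a\omega_a\KL(\nu_a\|\lambda_a),\ \epsilon\sum_a\omega_a\TV(\nu_a,\lambda_a)\Big\}.
\]
\end{theorem}

\begin{proof}
We may assume $\delta<1/2$ and $\E_\bnu[\tau_\delta]<\infty$. Fix $\blam\in\operatorname{Alt}(\bnu)$. Let $z_a$ be given by Lemma~\ref{lem:one} for $(\nu_a,\lambda_a)$, and put $S=\sum_{t<\tau_\delta}z_{a_t}(r_t)$.

By privacy, $f_o$ satisfies the hypothesis of the lemma in each coordinate, and it still does after the other coordinates are integrated out. In formula~\eqref{eq:law} for $\bP_\blam(o)$, we can therefore replace the factors $\lambda_{a_t}$ by $e^{-z_{a_t}}\nu_{a_t}$, one at a time, without increasing the integral. For any set $A$ of outputs, summing over $o\in A$ and applying Jensen's inequality gives
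\[
\bP_\blam(A)\ge\E_\bnu[e^{-S}\mathbf 1_A],\qquad\text{hence}\qquad
\E_\bnu[S\mathbf 1_A]\ge\bP_\bnu(A)\log\frac{\bP_\bnu(A)}{\bP_\blam(A)}.
\]
Apply this to the outputs that recommend the best arm of $\bnu$ and to the remaining outputs, and add. The first set has probability at least $1-\delta$ under $\bnu$ and at most $\delta$ under $\blam$. Writing $\kl$ for the binary relative entropy and using Wald's identity, we get
\begin{equation}\label{eq:armwise}
\sum_a\E_\bnu[N_{\tau_\delta,a}]\min\{\KL(\nu_a\|\lambda_a),\epsilon\TV(\nu_a,\lambda_a)\}=\E_\bnu[S]\ge\kl(1-\delta,\delta).
\end{equation}
The right side is at least $\log\frac1{2.4\delta}$, a numerical inequality stated in \citet{kcg16}. Choose $\omega\in\Sigma_K$ with $\E_\bnu[N_{\tau_\delta,a}]\le\omega_a\E_\bnu[\tau_\delta]$ for all $a$. A sum of minima is at most the minimum of the sums, so taking the infimum over $\blam$ finishes the proof.
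\end{proof}

\textit{Relation to earlier proofs.} The use of Jensen's inequality and Wald's identity is that of \citet{kcg16}. \citet{ajab26} quote the non-private bound and prove the TV bound separately. For this they run the strategy in a coupled environment and apply group privacy, extending an idea of \citet{kv18}. Lemma~\ref{lem:one} replaces that construction. We do not claim the arm-by-arm minimum in~\eqref{eq:armwise} as new: \citet{ja25} obtain a sharper arm-by-arm divergence by coupling. Bounded substitutes for the log-likelihood ratio are familiar in private testing \citep{ckmsu19}. For a single stream of data, \citet{jacobsen26} also treat a central mechanism pointwise, by means of a potential function.

\subsection{Privacy and Correctness of \alg{}}

\begin{lemma}[Privacy]\label{lem:private}
For rewards in $[0,1]$, \alg{} is $\epsilon$-global DP.
\end{lemma}

\begin{proof}
This is the translation argument for the Laplace mechanism \citep{dmns06}. Fix $o$, any tie-breaking coins, and $r,r'$ that differ only in coordinate $t$. The actions in $o$ determine the arm $a$ and the batch $j$ to which reward $t$ belongs. The algorithm outputs $o$ exactly when each of its decisions, computed along these actions, agrees with $o$. The decisions depend on the rewards and the noise only through the private estimates. These do not change if we replace $r$ by $r'$ and add $\epsilon(r_t-r'_t)$ to $Y_a^{(j)}$. Hence the sets of noise vectors that produce $o$ from $r$ and from $r'$ differ by a translation of at most $\epsilon$ in one coordinate. Such a translation changes the density by a factor of at most $e^\epsilon$.
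\end{proof}

\begin{lemma}[Error probability]\label{lem:correct}
If the arms are $1/2$-sub-Gaussian, in particular if they are supported in $[0,1]$, then $\bP_\bnu(\tau_\delta<\infty,\ \hat a\ne a^\star)\le\delta$, whatever the sampling rule.
\end{lemma}

The proof is a union bound over batches and is given in Appendix~\ref{app:correct}.

\subsection{Upper Bound on the Expected Sample Complexity}

Let $\bar\beta=\max\{\beta,1-\beta\}$, and define the characteristic time $T$ by
\begin{equation}\label{eq:T}
T^{-1}=\max_{\omega\in\Sigma_K,\ \omega_{a^\star}=\beta}\ \min_{a\ne a^\star}W_{a^\star,a}(\mu,\omega).
\end{equation}
In the notation of \citet{ajab26}, $T$ is $T^\star_{\KL,\beta}(\bnu_{G,\epsilon})$, which equals $T^\star_{\KL,\beta}(\bnu)$ when $\Delta_{\max}<\epsilon/2$. For $y\ge0$, let $g_1(y)$ be the unique positive solution $x$ of
\[
x=1+y\sqrt{2/x}+y^2/(4x),\qquad\text{and let}\qquad g_2(y)=\big(\sqrt y+\sqrt{1+y}\big)^2.
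\]
These are their functions $g_1$ and $g_2$, rewritten. Both are continuous and increasing, with $g_1(0)=g_2(0)=1$.

\begin{theorem}[Upper bound of \citealp{ajab26}]\label{thm:upper}
Let $\epsilon>0$ and $\delta,\beta\in(0,1)$. \alg{} is $\epsilon$-global DP for rewards in $[0,1]$, and $\delta$-correct on Bernoulli instances with means in $(0,1)$. For every instance with rewards in $[0,1]$ and distinct means,
\[
\limsup_{\delta\to0}\frac{\E_\bnu[\tau_\delta]}{\log(1/\delta)}\le4Tx_0,
\qquad\text{where}\quad
x_0=\begin{cases}
g_1(4\Delta_{\max}/\epsilon)&\text{if }\Delta_{\max}<\epsilon/2,\\
2g_2(\epsilon^2T\bar\beta/4)&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\noindent\textit{Proof sketch.} One random variable $Q$, with $\E[Q^6]<\infty$, controls all estimation errors, and the rest of the argument is deterministic. (1) Within $O(Q^6)$ rounds, every arm is well sampled. (2) The best arm then leads forever, and the sampling proportions approach a maximiser of~\eqref{eq:T}. (3) By~\eqref{eq:quarter}, the best arm beats all the others soon after round $4Tx_0\log(1/\delta)$. The complete proof is in Appendix~\ref{app:upper}.

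\medskip
\textit{Discussion.} To see that the bounds match, take a Bernoulli instance with distinct means, and put $\Delta_{a^\star}=\Delta_{\min}$ and $H=\sum_a1/\Delta_a$. Moving one mean $\mu_a$ by slightly more than $\Delta_a$ gives an alternative instance. Hence $T_g^\star(\bnu;\epsilon)^{-1}\le\sup_\omega\min_a\epsilon\omega_a\Delta_a=\epsilon/H$. Now let $\beta=1/2$ and $\epsilon\le2\Delta_{\min}$. Weights proportional to $1/\Delta_a$ on the suboptimal arms show that $T\le2H/\epsilon$. The two bounds are thus within a factor $16g_2(\epsilon H/4)$, which tends to $16$ as $\epsilon\to0$.

\textit{Comparison to earlier analyses.} We keep two standard devices: a random constant that controls all estimates \citep{qkr17}, and the principle that an oversampled arm is not selected \citep{russo16,qkr17}. The bound on the cost of an undersampled arm is also standard \citep{shang20,jourdan22}. \citet{jdk23} count the rounds in which the leader or the challenger has rarely been selected, in order to control the leader of a rule with a positive slack. Lemma~\ref{lem:explore} combines such a count with the cost bound in a single round. It takes the place of five lemmas of \citet[Appendix G.2]{ajab26}, which use two scales of undersampled sets and an induction on their sizes. Lemma~\ref{lem:stop} makes their round-robin analysis of phases (their Appendix G.4) unnecessary. Appendix~\ref{app:correct} avoids the mixture martingales of \citet{kk21}, from which the function $\mathcal C_G$ originates.

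\begin{remark}[Two details in the published proof]
\citet[Appendix G.5]{ajab26} bound $\sqrt\beta+\sqrt{\omega_a}$ by $\sqrt{2\bar\beta}$, up to vanishing terms. This fails for $K=2$ and $\beta=1/2$. Inequality~\eqref{eq:box} below shows that their constant is nevertheless correct. Also, their bound on the Laplace noise involves $k^2$, while the first term of $c_+$ involves only $k$. Appendix~\ref{app:correct} validates $c_+$ as printed, by using a maximum where they use a sum.
\end{remark}

\section{Conclusion and Perspectives}
The lower bound reduces to an inequality about one reward, and the exploration of \alg{} reduces to an inequality in one round. The second reduction uses little about the cost: it should grow linearly with the smaller of the two counts when the means are separated, and never faster. It may therefore also shorten the analysis of other Top Two rules, such as that of \citet{ja25}. As in the original theorem, our bound on the expected stopping time assumes distinct means.

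\appendix

\section{The Private Stopping Rule: Proof of Lemma~\ref{lem:correct}}\label{app:correct}

In all the appendices, we draw in advance the noise and an infinite i.i.d.\ sequence of rewards for each arm. This does not change the law of the interaction \citep[Chapter 4]{ls20}. All the $\hat\mu_a^{(j)}$ and $Y_a^{(j)}$ are then defined and independent.

\textit{Step 1: a good event.} Let $X_a^{(j)}=2s_j(\hat\mu_a^{(j)}-\mu_a)^2$. Each such variable has the form $X=D^2/2$ with $\E e^{tD}\le e^{t^2/2}$ for all $t$. Hence $\bP(X\ge x)\le2e^{-x}$. Moreover, if $\Gamma$ is an independent standard Gaussian and $0<\kappa<1$, then
\[
\E e^{\kappa X}=\E e^{\sqrt\kappa D\Gamma}\le\E e^{\kappa\Gamma^2/2}=(1-\kappa)^{-1/2}.
\]
Consider the inequalities
\begin{equation}\label{eq:good}
|Y_a^{(j)}|<\ell(s_j),\qquad X_a^{(j)}<h(s_j),\qquad X_c^{(i)}+X_{a^\star}^{(j)}<q(s_i,s_j),
\end{equation}
for all $a,i,j$ and all $c\ne a^\star$. Each of the first two fails with probability at most $e^{-\ell(s_j)}$, since $h\ge\ell+\log2$. For the third, let $\kappa$ attain the minimum in $\mathcal C_G(\ell_2/2)$. As $q\ge2\mathcal C_G(\ell_2/2)+4\log4$, we have
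\[
\kappa q\ge\ell_2-\log(1-\kappa)+4\kappa(1-\log\kappa)+2\log\zeta(2\kappa)\ge\ell_2-\log(1-\kappa).
\]
So the third fails with probability at most $e^{-\kappa q}/(1-\kappa)\le e^{-\ell_2}$. Since $k(s_j)\ge j$ and $\sum_jj^{-2}=\pi^2/6$, each of the three families fails with total probability at most $\delta/3$.

\textit{Step 2: no error on the good event.} Assume~\eqref{eq:good}, and suppose that $\hat a_n=a\ne a^\star$. We show that $a$ does not beat $a^\star$. Let $u,v$ be the local counts of $a,a^\star$, and let $e_c=|\tilde\mu_{n,c}-\mu_c|$. The gap $G=\tilde\mu_{n,a}-\tilde\mu_{n,a^\star}$ satisfies $0\le G\le e_a+e_{a^\star}$. For an arm $c$ whose current estimate has batch size $s$ and variables $X,Y$,
\[
e_c\le\sqrt{\frac X{2s}}+\frac{|Y|}{\epsilon s}.
\]
Write $W=W_{a,a^\star}(\tilde\mu_n,\tilde N_n)$, and let sums and maxima run over the two arms. If $G<\epsilon/2$, the Cauchy--Schwarz inequality gives
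\[
W=\frac{2G^2}{1/u+1/v}\le2ue_a^2+2ve_{a^\star}^2
\le\sum\bigg(X+\frac{2\sqrt2\,|Y|}{\epsilon}\sqrt{\frac Xs}+\frac{2Y^2}{\epsilon^2s}\bigg)<c_-(u,v).
\]
If $G\ge\epsilon/2$, then
\[
W=\frac{\epsilon G}{1/u+1/v}\le\epsilon\max\{ue_a,ve_{a^\star}\}
\le\max\Big(\frac\epsilon{\sqrt2}\sqrt{sX}+|Y|\Big)<c_+(u,v),
\]
because $\ell(s)\le2\log(\pi^2Kk(s)/(2\delta))$. \qed

\section{Expected Sample Complexity of \alg{}}\label{app:upper}

Fix an instance with rewards in $[0,1]$ and distinct means. The sampling rule does not involve $\delta$, and we let it run forever. Constants in $O(\cdot)$ are deterministic and independent of $\delta$. They may depend on the instance, on $\epsilon$ and $\beta$, and on the accuracy parameters chosen below.

\subsection{Two Preliminary Facts}

\textit{Concentration.} Define
\[
Q=\sup_{a,j}\,2^{j/4}\big(|\tilde\mu_a^{(j)}-\mu_a|+b(s_j)\big)\ge1.
\]
The batch averages have sub-Gaussian errors of order $s_j^{-1/2}$, so the term of index $(a,j)$ has $L^6$ norm $O(j2^{-j/4})$. These norms are summable, hence $\E[Q^6]<\infty$. Since $N_{n,a}<2^j$ in phase $j$,
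\begin{equation}\label{eq:Q}
|\tilde\mu_{n,a}-\mu_a|+b(\tilde N_{n,a})\le QN_{n,a}^{-1/4}\qquad\text{for all $a$ and $n>K$.}
\end{equation}
In particular, two estimates differ by at most $3Q$. As $\phi(x)\le x^2$, this gives
\begin{equation}\label{eq:cost}
W_{c,a}(\tilde\mu_n,N_n)\le18Q^2N_{n,a}.
\end{equation}

\textit{Tracking.} The difference $N^a_{n,a}-\beta L_{n,a}$ starts at $0$ and changes only when $a$ leads. It then increases by $1-\beta$ if it is at most $\beta$, and decreases by $\beta$ otherwise. Therefore
\begin{equation}\label{eq:track}
0\le N^a_{n,a}-\beta L_{n,a}\le1.
\end{equation}

\subsection{Exploration in a Single Round}

\begin{lemma}\label{lem:explore}
Let $0<\eta\le\frac14\min_{a\ne c}|\mu_a-\mu_c|$ and $M=(Q/\eta)^4$. There is a round $n_0=O(Q^6)$ in which $N_{n_0,a}\ge M$ for every arm $a$.
\end{lemma}

\begin{proof}
Let $M'=18Q^2M/\phi(2\eta)\ge M$. Among the $m$ rounds that follow initialisation:
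\begin{itemize}
\item at most $\beta m+K$ pull the leader, by~\eqref{eq:track};
\item at most $K(M'/\beta+1)$ have a leader with count below $M'$, since $L_{n,a}\le N_{n,a}/\beta$ by~\eqref{eq:track};
\item at most $KM'$ pull an arm with count below $M'$.
\end{itemize}
The total is at most $\beta m+4KM'/\beta$, which is less than $m$ once $m>4KM'/(\beta(1-\beta))$. So some round $n_0=O(Q^6)$ is of none of these types. In that round, the leader $B$ and the challenger $C$ both have counts at least $M'$.

By~\eqref{eq:Q}, the error plus the bonus is at most $\eta$ for both arms. Since $B$ leads, $\mu_B\ge\mu_C-2\eta$. The choice of $\eta$ then forces $\mu_B\ge\mu_C+4\eta$, so $\tilde\mu_{n_0,B}-\tilde\mu_{n_0,C}\ge2\eta$. For every $a\ne B$, the definition of the challenger and~\eqref{eq:cost} now give
\[
18Q^2M=\phi(2\eta)M'\le W_{B,C}(\tilde\mu_{n_0},N_{n_0})\le W_{B,a}(\tilde\mu_{n_0},N_{n_0})\le18Q^2N_{n_0,a}.\qedhere
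\]
\end{proof}

\subsection{Convergence of the Sampling Proportions}

Let $p_n=N_n/(n-1)\in\Sigma_K$, and let $\omega$ be a maximiser in~\eqref{eq:T}.

\begin{lemma}\label{lem:converge}
For every $\gamma>0$ there is $n_\gamma=O(Q^6)$ such that, for all $n\ge n_\gamma$, every count is at least $2$, $\|\tilde\mu_n-\mu\|_\infty\le\gamma$ and $\|p_n-\omega\|_\infty\le2K\gamma$.
\end{lemma}

\begin{proof}
We claim that the following holds for all small enough $\eta>0$. If $\|\theta-\mu\|_\infty\le\eta$, if $p\in\Sigma_K$ has $|p_{a^\star}-\beta|\le\eta$, and if $c$ minimises $W_{a^\star,a}(\theta,p)$ over $a\ne a^\star$, then $p_c\le\omega_c+\gamma$. Otherwise, letting $\eta\to0$ along a subsequence gives $p\in\Sigma_K$ and $c$ with $p_{a^\star}=\beta$, $p_c\ge\omega_c+\gamma$ and
\[
\min_{a\ne a^\star}W_{a^\star,a}(\mu,p)=W_{a^\star,c}(\mu,p)>W_{a^\star,c}(\mu,\omega)\ge T^{-1}.
\]
This contradicts~\eqref{eq:T}.

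Fix such an $\eta\le\gamma$ that is also small enough for Lemma~\ref{lem:explore}, and take $n_0$ from that lemma. From round $n_0$ on, all counts are at least $2$ and the right side of~\eqref{eq:Q} is at most $\eta\le\Delta_{\min}/4$. So $a^\star$ always leads, and~\eqref{eq:track} yields $|N_{n,a^\star}-\beta(n-1)|\le n_0$. The claim thus applies to $(\tilde\mu_n,p_n)$ and $c=C_n$ for all $n\ge n_1:=1+n_0/\eta$.

In these rounds, a suboptimal arm $a$ is pulled only when $p_{n,a}\le\omega_a+\gamma$. Considering its last pull before round $n\ge n_1$, we get
\[
N_{n,a}\le(\omega_a+\gamma)(n-1)+n_1.
\]
The same bound holds for $a^\star$. For $n\ge n_\gamma:=n_1+n_1/\gamma$, every coordinate of $p_n-\omega$ is therefore at most $2\gamma$. The coordinates sum to zero, so each is at least $-2K\gamma$.
\end{proof}

\subsection{From Local to Global Counts}

\begin{lemma}\label{lem:stop}
Consider a round $n$ in which all counts are at least $2$, and an arm $a$ with $G:=\tilde\mu_{n,a^\star}-\tilde\mu_{n,a}>0$. Let $u,v$ be the local counts of $a^\star,a$. Let $\Lambda$ be an upper bound on $\ell(u),\ell(v),h(u),h(v)$ and $q(u,v)$, and put $w=W_{a^\star,a}(\tilde\mu_n,N_n)/(4\Lambda)$. Then $a^\star$ beats $a$ provided that
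\[
w\ge\begin{cases}
g_1(4G/\epsilon)&\text{if }G<\epsilon/2,\\
2+\epsilon\sqrt{\|N_n\|_\infty/(2\Lambda)}&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $u_0=N_{n,a^\star}/4$, $v_0=N_{n,a}/4$ and $W=W_{a^\star,a}(\tilde\mu_n,\tilde N_n)$. By~\eqref{eq:quarter},
\[
W=tw\Lambda,\qquad\text{where}\quad t=\frac{1/u_0+1/v_0}{1/u+1/v}\ge1.
\]

\textit{Case 1: $G<\epsilon/2$.} Put $y=4G/\epsilon$ and $x=W/\Lambda\ge g_1(y)$. Then $1/u+1/v=2G^2/(x\Lambda)$, and so $u^{-1/2}+v^{-1/2}\le2G/\sqrt{x\Lambda}$. Substituting in $c_-$ gives
\[
c_-(u,v)\le\Lambda\big(1+y\sqrt{2/x}+y^2/(4x)\big)\le\Lambda x=W.
\]

\textit{Case 2: $G\ge\epsilon/2$.} Here the threshold grows with the local counts, and we compare this growth with $t$. We claim that
\begin{equation}\label{eq:box}
\sqrt u+\sqrt v\le2t\sqrt{\max\{u_0,v_0\}}.
\end{equation}
By~\eqref{eq:quarter}, $u=(1+\alpha)u_0$ and $v=(1+\alpha')v_0$ with $\alpha,\alpha'\in[0,1]$. Let $\xi=(\alpha v_0+\alpha'u_0)/(u_0+v_0)$. Since $1/(1+\alpha)\le1-\alpha/2$ on $[0,1]$, we have $1/t\le1-\xi/2$, and hence $t^2\ge1+\xi$. Therefore
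\[
u+v=(1+\xi)(u_0+v_0)+(\alpha-\alpha')(u_0-v_0)\le t^2\big(u_0+v_0+|u_0-v_0|\big)=2t^2\max\{u_0,v_0\}.
\]
With $\sqrt u+\sqrt v\le\sqrt{2(u+v)}$, this proves~\eqref{eq:box}. Consequently,
\[
c_+(u,v)\le2\Lambda+\epsilon\sqrt{\Lambda/2}\,(\sqrt u+\sqrt v)\le t\Lambda\Big(2+\epsilon\sqrt{\|N_n\|_\infty/(2\Lambda)}\Big)\le W.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:final}

Fix $x>x_0$ and $\rho>4Tx$.

\textit{Step 1: the constants.} For every $a\ne a^\star$,
\begin{equation}\label{eq:strict}
\Delta_a\le\epsilon/2\implies x>g_1(4\Delta_a/\epsilon),\qquad
\Delta_a\ge\epsilon/2\implies x>2+\epsilon\sqrt{2T\bar\beta x}.
\end{equation}
This is clear if $\Delta_{\max}<\epsilon/2$. Otherwise let $y=\epsilon^2T\bar\beta/4$. Then $x_0=2g_2(y)$ is the positive solution of $x_0=2+\sqrt{8yx_0}$, which gives the second implication. For the first, suppose $\Delta_a\le\epsilon/2$. As $1/\beta+1/\omega_a\ge4$, we get $T^{-1}\le\Delta_a^2/2\le\epsilon^2/8$. So $y\ge1$, and $x>2g_2(1)>4>g_1(2)\ge g_1(4\Delta_a/\epsilon)$.

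\textit{Step 2: the logarithmic terms.} Let $n\ge\rho\log(1/\delta)$. At counts up to $n$, both $\ell$ and $\ell_2$ are at most $n/\rho+O(\log n)$. So $\ell$, $h$ and $q$ are at most $(1+o(1))n/\rho$ as $n\to\infty$, uniformly over these $\delta$. Once $n$ exceeds a constant, we may therefore use $\Lambda=(n-1)/(4Tx)$ in Lemma~\ref{lem:stop}. Its condition becomes
\begin{equation}\label{eq:cond}
xT\,W_{a^\star,a}(\tilde\mu_n,p_n)\ge\begin{cases}
g_1(4G/\epsilon)&\text{if }G<\epsilon/2,\\
2+\epsilon\sqrt{2Tx\|p_n\|_\infty}&\text{otherwise.}
\end{cases}
\end{equation}

\textit{Step 3: stopping.} At the point $(\tilde\mu_n,p_n)=(\mu,\omega)$, the left side of~\eqref{eq:cond} is at least $x$, while $G=\Delta_a$ and $\|\omega\|_\infty\le\bar\beta$. By~\eqref{eq:strict}, the first inequality in~\eqref{eq:cond} is strict there when $\Delta_a\le\epsilon/2$, and the second is strict when $\Delta_a\ge\epsilon/2$. In particular, both are strict when $\Delta_a=\epsilon/2$. By continuity, $G>0$ and~\eqref{eq:cond} hold for all $a\ne a^\star$ on a fixed neighbourhood of $(\mu,\omega)$.

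By Lemma~\ref{lem:converge}, $(\tilde\mu_n,p_n)$ stays in this neighbourhood after $O(Q^6)$ rounds. In any such round to which Step 2 applies, $\hat a_n=a^\star$ and this arm beats all the others. Hence, almost surely and for all $\delta$,
\[
\tau_\delta\le\rho\log(1/\delta)+O(Q^6).
\]
Take expectations, divide by $\log(1/\delta)$ and let $\delta\to0$. Since $\rho$ can be arbitrarily close to $4Tx_0$, the bound of the theorem follows.

Privacy is Lemma~\ref{lem:private}. Finally, $\delta$-correctness follows from Lemma~\ref{lem:correct} and the almost sure finiteness of $\tau_\delta$. We have just proved finiteness for distinct means, and Appendix~\ref{app:ties} covers the other Bernoulli instances. \qed

\section{Termination with Tied Suboptimal Means}\label{app:ties}

This appendix is needed only because the definition of $\delta$-correctness requires the algorithm to stop. Take a Bernoulli instance with means in $(0,1)$ and a unique best arm. Appendix~\ref{app:upper} uses distinct means only to obtain the round $n_0$ of Lemma~\ref{lem:explore}. To prove that $\tau_\delta<\infty$ almost surely, it thus suffices to show that every arm is pulled infinitely often.

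Let $J$ be a nonempty set of arms with a common mean $\mu_J$, and let $R$ be a positive integer. Let $A_j$ be the following event: the estimates $\tilde\mu_c^{(j)}$, $c\in J$, are more than $R/\sqrt{s_j}$ apart, and each exceeds $\sup_{c\in J,\,i>j}\tilde\mu_c^{(i)}$ by more than $R/\sqrt{s_j}$. By the central limit theorem, the variables $\sqrt{s_j}(\tilde\mu_c^{(j)}-\mu_J)$ converge to independent nondegenerate Gaussians. The variable $\sqrt{s_j}\sup_{c\in J,\,i>j}|\tilde\mu_c^{(i)}-\mu_J|$ is independent of them, and its second moment is $O(\sum_{i>j}s_j/s_i)=O(1)$. Hence $\liminf_j\bP(A_j)>0$. By Kolmogorov's zero--one law, almost surely $A_j$ occurs infinitely often, for every $J$ and $R$.

Fix such a sample path with $Q<\infty$, and suppose that some arm $a$ is pulled only $m$ times. Let $I$ be the set of arms pulled infinitely often, and let $J$ consist of the arms of largest mean in $I$. By~\eqref{eq:Q} and~\eqref{eq:track}, the leader eventually stays in $J$. Also, only arms of $I$ are eventually pulled.

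Choose $R$ with $2R^2>18Q^2m$, and a large $j$ for which $A_j$ holds. The smallest phase in $J$ equals $j$ during at least $2^{j-1}$ consecutive rounds. By~\eqref{eq:track}, the challenger is pulled in one of them, so in that round it belongs to $I$. The bonus is nonincreasing in the phase. So the leader is the phase-$j$ arm of $J$ with the largest estimate, and this estimate exceeds all others in $J$ by $R/\sqrt{s_j}$.

If the challenger is in $J$, both counts are at least $2s_j$, and its cost is at least $2s_j\phi(R/\sqrt{s_j})=2R^2$ for large $j$. If it is in $I\setminus J$, its cost also exceeds $2R^2$ for large $j$, because the counts diverge and the gap has a positive limit. But the cost of $a$ is at most $18Q^2m$ by~\eqref{eq:cost}. This contradicts the choice of the challenger. \qed

\end{document}
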